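# Pick-n-Swap Rearrangement Beyond a Single Row: Lower Bounds and Tractability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pick-n-swap rearrangement, a robot that carries one item at a time sorts a full lattice of $n$ cells, using as few swaps as possible and, subject to that, as little travel as possible. Yu solved this problem in polynomial time on one row and proved it NP-hard when both sides of the lattice may grow. We show that, with Euclidean travel, hardness begins at two rows and has two separate sources. The first is the number $\kappa$ of components of the instance, which are its cycles when all labels are distinct. On two rows, the fully-labeled problem is NP-hard. Under the Set Cover Conjecture, it cannot be solved to additive error $\varepsilon$ in time $(2-\delta)^\kappa\,\mathrm{poly}(n,1/\varepsilon)$ for any $\delta>0$. The second source is interchangeability. With arbitrary goal configurations and at most four items per type, two rows are NP-hard even when $\kappa=1$. Neither the base two nor the number four can be improved: with at most three items per type, a randomized algorithm achieves additive error $\varepsilon$ in time $2^\kappa\,\mathrm{poly}(n,1/\varepsilon)$ in every dimension. For a uniformly random start, its expected running time is polynomial.

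## 1 Introduction

Restoring order to a shelf is a basic manipulation task. Yu [1] models it with an end-effector that can exchange the item it holds for the item in a lattice cell, and establishes a dichotomy. On a single row, an optimal plan can be computed in polynomial time, whether the items are all distinct (*fully labeled*) or come in interchangeable types (*partially labeled*). In two dimensions, the problem contains the Euclidean Traveling Salesperson Problem (TSP) and is NP-hard.

That reduction leaves two natural ways in which the one-row algorithms might be extended. First, it needs many rows, since the TSP on a fixed number of parallel lines is solvable in polynomial time [2]. Shelves with a few rows could therefore still be easy. Second, it needs many small cycles, whereas a random instance has few. Instances with few independent parts could therefore be easy as well.

We show that the first extension is impossible, and we determine how far the second one goes. Let $q$ be the largest number of misplaced items of one type. Let $\kappa$ be the number of *components*, the smallest groups of misplaced cells that can be sorted separately and share no type. For the objective of [1], which minimizes pick-n-swaps first and Euclidean travel second, our contributions are as follows.

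- The fully-labeled problem is NP-hard on two rows. The reduction turns Set Cover on $u$ elements into an instance with $u+1$ cycles. The Set Cover Conjecture then excludes a dependence of $(2-\delta)^\kappa$ on the number of cycles (Theorem 3.1).
- The partially-labeled problem with arbitrary goal configurations is NP-hard on two rows with $\kappa=1$ and $q=4$ (Theorem 4.1).
- For $q\le3$, a randomized algorithm minimizes pick-n-swaps and comes within $\varepsilon$ of the optimal travel in time $2^\kappa\,\mathrm{poly}(n,1/\varepsilon)$ on any lattice. For $L_1$ travel it is exact (Theorem 5.1). For a random start and any goal configuration with at most three items per type, its expected time is polynomial (Corollary 5.2).

Together with [1], these results settle, for every choice of bounds on the number of rows, $q$ and $\kappa$, whether error $\varepsilon$ is achievable in randomized time $\mathrm{poly}(n,1/\varepsilon)$ (Corollary 5.1).

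| | $q\le3$, $\kappa$ bounded | $\kappa$ unbounded | $q\ge4$ |
|---|---|---|---|
| One row | yes [1] | yes [1] | yes [1] |
| Two or more rows | **yes** | **NP-hard**, even for $q=1$ | **NP-hard**, even for $\kappa=1$ |

**Related work.** Gao and Yu [3] extend the model to end-effectors that hold several items. Among related unit-capacity problems, the stacker crane problem is polynomial on a line, on a circle [4], and on every fixed topology [5]. The swapping problem, which has interchangeable items, is polynomial on a line [6]. Graf [7] shows that shortest sorting walks can be found efficiently on paths and trees and are NP-hard to find on planar graphs. We know of no earlier hardness result for pick-n-swap rearrangement on a bounded number of rows.

Merging the cycles of an optimal matching along a spanning tree, as in [1], goes back to Gilmore and Gomory [8]. Our algorithm instead uses the description of Euler circuits by Cohn and Lempel [9, 10]. Geelen, Iwata and Murota [11] applied linear delta-matroid parity to Euler circuits of digraphs with in- and out-degree two. Koana and Wahlström [12] gave randomized Pfaffian algorithms for such parity problems, and the handling of integer weights by interpolation is as in [13]. Our inclusion–exclusion over components follows Nederlof's treatment of branching walks [14]. What we add is a parity identity that brings three-item types with arbitrary costs into this framework, together with a recursion that accounts for cycle switching.

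**Organization.** Sec. 2 defines the problem and describes the plans with the fewest pick-n-swaps. Sec. 3 and Sec. 4 prove the two lower bounds. Sec. 5 gives the algorithm and the resulting classification. Sec. 6 discusses what remains open.

## 2 Rearrangement with Pick-n-Swaps: Formulation and Plan Structure

A lattice has $n$ cells, each holding one item. Cell $v$ starts with an item of type $s(v)$ and must end with an item of type $g(v)$. Each type occurs equally often in $s$ and $g$, which are otherwise arbitrary. The instance is fully labeled if each type occurs once.

A *pick-n-swap* at $v$ exchanges the contents of $v$ and of the end-effector, one of which may be empty. The end-effector starts empty at the corner cell $r$ and returns there. A *plan* is a sequence $p_1,\dots,p_N$ of pick-n-swaps that reaches the goal configuration. Its travel is
$$D=\sum_{i=0}^N d(p_i,p_{i+1}),\qquad p_0=p_{N+1}=r,$$
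where $d$ is Euclidean unless stated otherwise. In two dimensions, $(x,y)$ is the cell in column $x\ge0$ and row $y\ge0$, and $r=(0,0)$.

The *sequential objective* minimizes $N$ and then $D$. Let $D^*$ be the resulting travel. The *weighted objective* minimizes $c_pN+c_tD$ for fixed constants $c_p,c_t$.

A *scheme* is a possibly randomized algorithm that takes an instance and $\varepsilon\in(0,1)$ and, with probability at least $2/3$, returns a plan with minimum $N$ and with $D\le D^*+\varepsilon$. It is *efficient* if it runs in time $\mathrm{poly}(n,1/\varepsilon)$.

Let $M=\{v:s(v)\ne g(v)\}$ be the set of misplaced cells, which we assume is nonempty. For a type $t$, define its *sources* and *sinks* by
$$S_t=\{v\in M:s(v)=t\},\qquad G_t=\{v\in M:g(v)=t\}.$$
These sets have the same size, and the *multiplicity* is $q=\max_t|S_t|$. The *type digraph* has an arc from $g(v)$ to $s(v)$ for each $v\in M$. Its connected components partition $M$ into $\kappa$ nonempty sets, the *components* of the instance.

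A *matching* is a permutation $\sigma$ of $M$, or of one component, with $g(\sigma(v))=s(v)$ for all $v$. The pairs $v\to\sigma(v)$ are its *legs*, and its length is $\sum_v d(v,\sigma(v))$. A *tour* of a component is a matching of it that forms a single cycle. Tours correspond to Euler circuits in the type digraph, so every component has one. In a fully-labeled instance, the components are the nontrivial cycles of the permutation, and each has exactly one tour.

The cycle switching of [1] can be written recursively. A *loop* of a component $K$ is a sequence
$$v_1,\ X_1,\ v_2,\ X_2,\ \dots,\ v_h,\ X_h,\ v_1,$$
where $(v_1\cdots v_h)$ is a tour of $K$ and each $X_i$ is a concatenation of zero or more loops. The cell $v_1$, which may be any cell of $K$, is the *entry* of the loop. A *nested plan* is a concatenation of loops in which, counting all depths, every component has exactly one loop.

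**Lemma 2.1.** *The minimum number of pick-n-swaps is $|M|+\kappa$. The plans that attain it are exactly the nested plans.*

*Proof.* The first operation of a loop leaves the content of the end-effector at the entry, and the last operation retrieves it. By induction on depth, a loop in a nested plan sorts its component and those nested in it, and restores the content of the end-effector. Hence a nested plan is a plan. It has $|M|+\kappa$ operations.

Now take any plan. For a component $K$, let $K^+\supseteq K$ be the set of cells whose goal type occurs in $K$. These sets are disjoint, and all items of the types of $K$ start in $K^+$. The first operation in $K^+$ therefore leaves its cell empty or with a wrong type, and that cell needs a second operation. So $K^+$ receives at least $|K|+1$ operations, and $N\ge|M|+\kappa$.

Suppose equality holds. Then all operations are in $M$. In each component, the first cell used is used twice and every other cell once. Say that these two operations *open* and *close* the component. Any operation other than an opening is the last at its cell, so it must deposit an item of that cell's goal type.

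Keep the open components on a stack. We claim that the end-effector always holds the item that started at the most recently used cell of the top component, and is empty when the stack is empty. An opening pushes a component and preserves the claim. Any other operation must be in the top component, because of the type it deposits. If it is not a closing, it lifts the original item of its cell. If it is a closing, it pops the component and retrieves what was held at the opening. The claim follows.

Thus the operations of each component lie between its opening and its closing, and these intervals are nested or disjoint. Consecutive operations $v,v'$ of one component satisfy $s(v)=g(v')$. The plan is therefore nested. ∎

The lower bounds use a charging rule that applies to all plans. Treat the vacancy as an extra token, so that the end-effector always holds exactly one token, and charge each move to that token. The moves charged to an item form its *trajectory*, a polygonal path from its initial cell to its final cell. The trajectory of the vacancy runs from $r$ to $r$. The trajectory lengths sum to $D$. In particular, if no correctly placed item shares a type with a misplaced one, then
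$$D\ge W, \tag{1}$$
where $W$ is the minimum length of a matching of $M$.

## 3 Fully-Labeled Rearrangement on Two Rows

On one row, a leg passes over every cell between its ends, so switching to another cycle there costs no travel. On two rows, a leg that changes rows must first slide along a row to reach another cycle. One slide can serve several cycles, and this sharing encodes Set Cover.

### 3.1 The Cost of a Cycle Switch

**Lemma 3.1.** *Let $a,b,v$ be distinct cells in rows $0$ and $1$, with $a$ and $b$ in different rows and $\Delta$ columns apart. Put $e=d(a,v)+d(v,b)-d(a,b)$.*

1. *If the column of $v$ is outside the closed interval between the columns of $a$ and $b$, then $e\ge1$.*
2. *Otherwise, let $j$ be the distance from $v$ to whichever of $a,b$ lies in its row. Then $e\ge \dfrac{j}{2(\Delta^2+1)}$. If $j<\Delta$, then also $e\le\dfrac{j}{2(\Delta-j)^2}$.*

*Proof.* In the first case, the path through $v$ covers a horizontal distance of at least $\Delta+2$, while $d(a,b)\le\Delta+1$. In the second case, $e=f(\Delta-j)-f(\Delta)$, where $f(x)=\sqrt{x^2+1}-x$. For $x>0$,
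$$\frac1{2(x^2+1)}\le -f'(x)=\frac1{\sqrt{x^2+1}\,\big(\sqrt{x^2+1}+x\big)}\le\frac1{2x^2}.$$
Integrating over $[\Delta-j,\Delta]$ gives both bounds. ∎

Sliding is thus much cheaper on a long leg than on a short one. We will give one cycle very long legs, so that it is the only cycle from which switching is affordable.

### 3.2 Reduction from Set Cover

For columns $x_1<\dots<x_k$, the *zigzag* on these columns is the following cycle through their $2k$ cells. It runs right through $(x_1,0),(x_2,1),(x_3,0),\dots$ and steps vertically in column $x_k$. It then runs left through the remaining cells and steps vertically in column $x_1$. Every leg of a zigzag changes rows.

Let $A_0,\dots,A_{\nu-1}$ be sets with union $\{1,\dots,u\}$. The question is whether at most $h$ of them cover this union, where $1\le h\le\nu$. Define
$$\gamma=4\nu u,\qquad \ell=(\nu+2)\gamma,\qquad L=2\ell^2,\qquad \theta=\frac{\gamma}{2(L^2+1)}.$$
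On two rows with columns $0,\dots,\nu L$, form the permutation with the following cycles.

- $Z_0$ is the zigzag on the *station* columns $0,L,\dots,\nu L$.
- For $1\le k\le u$, $Z_k$ is the zigzag on the *port* columns $iL+\gamma+k$, for all $i$ with $k\in A_i$, together with the *relay* columns $(2j+1)\ell+k$, for $0\le j<\nu\ell$.

All other items start at their goals. Modulo $2\ell$, stations, ports and relays have residues $0$, $\gamma+k$ and $\ell+k$, so the cycles are disjoint. The nonvertical legs of $Z_0$ span $L$ columns. Because of the relays, every leg of $Z_k$ with $k\ge1$ spans at most $2\ell$ columns. Here $W$ is the total length of all legs.

**Proposition 3.1.** *If a cover of size at most $h$ exists, some nested plan has $D\le W+(h+\frac12)\theta$. Otherwise every plan, with any number of pick-n-swaps, has $D\ge W+(h+1)\theta$.*

*Proof.* Given a cover, assign each element to one chosen set that contains it. Enter $Z_0$ at $r$. For each chosen $A_i$, consider the rightward leg of $Z_0$ that leaves column $iL$. Insert into it the loops of the elements assigned to $A_i$, from left to right, entering each at its port in the row where the leg starts. The last entry is at distance at most $\gamma+u\le\ell$ from the start of the leg. By Lemma 3.1,
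$$D-W\le\frac{h(\gamma+u)}{2(L-\ell)^2}\le\Big(h+\frac14\Big)\frac{L^2+1}{(L-\ell)^2}\,\theta\le\Big(h+\frac14\Big)\Big(1+\frac2\ell\Big)\theta\le\Big(h+\frac12\Big)\theta .$$
The last three steps use $hu\le\gamma/4$, $L=2\ell^2$ and $\ell\ge8h+2$, respectively.

Conversely, suppose a plan has $D-W<(h+1)\theta$. Call the length of a token's trajectory minus the distance between its ends the token's *excess*. The excesses are nonnegative and sum to $D-W$. Each is therefore less than
$$(h+1)\theta\le\frac{\ell}{2L^2}=\frac1{8\ell^3}<\frac1{2(4\ell^2+1)}. \tag{2}$$

Fix $k\ge1$, and let $v$ be the first cell of $Z_k$ at which the plan operates. The token held on arrival is not an item of $Z_k$, and its trajectory passes through $v$. It is neither the vacancy nor an item that started at its goal, since these would have excess at least $2$. By Lemma 3.1 and (2), it is not an item of another $Z_{k'}$ with $k'\ge1$, nor an item whose leg is vertical.

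So the token is an item of $Z_0$ whose leg spans $L$ columns, including the column of $v$. Let $j$ be the distance from $v$ to the end of this leg in the same row. Lemma 3.1 gives $j<(h+1)\gamma\le\ell-\gamma$.

Relays are at distance at least $\ell-u\ge\ell-\gamma$ from all stations. A port $iL+\gamma+k$ is at distance at least $\ell$ from all stations except $iL$. Hence $v$ lies in a port column $iL+\gamma+k$ with $k\in A_i$, the leg spans $[iL,(i+1)L]$, and $j>\gamma$. The item then has excess at least $\theta$.

Different indices $i$ found in this way belong to different items, so there are at most $h$ of them. The corresponding sets cover every element. ∎

The Set Cover Conjecture [15], which we take to include randomized algorithms, implies that Set Cover on $u$ elements and $\nu$ sets cannot be solved in time $(2-\delta)^u\,\mathrm{poly}(u,\nu)$ for any $\delta>0$.

**Theorem 3.1.** *Consider fully-labeled rearrangement on two rows with Euclidean travel.*

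1. *Computing an optimal plan is NP-hard for the sequential objective, and for the weighted objective with any $c_p\ge0$ and $c_t>0$.*
2. *There is no efficient scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *Under the Set Cover Conjecture, no scheme runs in time $(2-\delta)^\kappa\,\mathrm{poly}(n,1/\varepsilon)$ for any $\delta>0$.*

*Proof.* Both $n$ and $1/\theta$ are polynomial in $u$ and $\nu$, and $\kappa=u+1$. If a cover of size at most $h$ exists, the plan of Proposition 3.1 minimizes $N$. An optimal plan for either objective then has $D\le W+(h+\frac12)\theta$, and a scheme run with $\varepsilon=\theta/4$ returns $D\le W+(h+\frac34)\theta$. If no such cover exists, all plans have $D\ge W+(h+1)\theta$. Evaluating $D-W$ to within $\theta/10$ distinguishes the two cases. ∎

The same instances explain why the algorithm of Sec. 5 is stated for the sequential objective only.

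**Corollary 3.1.** *For any fixed $c_p,c_t>0$, the weighted objective is NP-hard on two rows with $q=2$ and $\kappa=1$.*

*Proof.* For $1\le k\le u$, give one common type to the item on the right vertical leg of $Z_{k-1}$ and the item on the left vertical leg of $Z_k$. This yields $q=2$ and $\kappa=1$.

Two items of the same type start at least $L-3\ell$ columns apart. A plan that exchanges the goals of some pair therefore has $D\ge W+2(L-3\ell)-2\ge W+L$ and $N\ge|M|+1$. Proposition 3.1 with $h=\nu$ gives a plan with $D<W+1$ and $N=|M|+u+1$.

We may assume $u\ge c_p/c_t$, so that $c_t(L-1)>c_pu$. Then no optimal plan exchanges a pair, and the optimal plans are those of the fully-labeled instance. ∎

## 4 Partially-Labeled Rearrangement on Two Rows

When $\kappa=1$, a nested plan is a single loop and there is no cycle switching. If also $r\in M$, Lemma 2.1 shows that $D^*$ is the minimum length of a tour. The remaining difficulty is to decide which item goes to which goal.

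### 4.1 A Type with Exactly Two Shortest Matchings

Place four sources $a_0,\dots,a_3$ and four sinks $b_0,\dots,b_3$ of one type as follows.

| column | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| row 0 | $a_0$ | | $b_0$ | $a_1$ | $b_1$ | | $a_2$ |
| row 1 | | | $b_3$ | $a_3$ | $b_2$ | | |

With indices modulo $4$, call the bijection $a_j\to b_{j-1}$ *true* and the bijection $a_j\to b_j$ *false*.

**Lemma 4.1.** *The true and false bijections both have length $4+\sqrt5$. Every other bijection is longer by more than $1/6$.*

*Proof.* Let $\varphi$ take the values $0,1,0,\sqrt5-1$ on $a_0,\dots,a_3$ and the values $2,2,\sqrt5,\sqrt5$ on $b_0,\dots,b_3$. The quantities $d(a_i,b_j)-\varphi(b_j)+\varphi(a_i)$ form the matrix
$$\begin{pmatrix}
0&2&\sqrt{17}-\sqrt5&0\\
0&0&1+\sqrt2-\sqrt5&1+\sqrt2-\sqrt5\\
2&0&0&\sqrt{17}-\sqrt5\\
\sqrt2+\sqrt5-3&\sqrt2+\sqrt5-3&0&0
\end{pmatrix}.$$
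The length of a bijection is $\sum_j\varphi(b_j)-\sum_i\varphi(a_i)=4+\sqrt5$ plus the entries it selects. Every nonzero entry exceeds $1/6$. The zero entries form a cycle of length eight on the sources and sinks, whose only perfect matchings are the true and false bijections. ∎

### 4.2 Reduction from Satisfiability

**Theorem 4.1.** *Consider partially-labeled rearrangement on two rows with Euclidean travel, arbitrary goal configurations, at most four items per type and $\kappa=1$. Computing an optimal plan is NP-hard for the sequential objective, and for the weighted objective with any $c_p,c_t>0$. There is no efficient scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We reduce from satisfiability with at most three literals per clause, where each variable occurs twice positively and once negatively. This form is NP-complete [16]: give each occurrence its own variable, link the copies by a cycle of implications, and negate variables where needed. As in the classical reductions to Hamiltonicity, a main cycle will pass through the true literals.

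*Construction.* Each variable receives its own type and its own copy of the block in Sec. 4.1. Each clause with $k$ literals receives its own type, with $k$ consecutive sources followed by $k$ consecutive sinks in row $0$. Every bijection of that type has length $k^2$. Name one source $\alpha_o$ and one sink $\beta_o$ for each literal occurrence $o$ in the clause. Place all blocks side by side, beginning with a variable block, so that $r\in M$.

A *wire* from a sink $b$ to a source $a$ is a type with a single item, which starts at $b$ and has goal $a$. For a variable with positive occurrences $o,o'$ and negative occurrence $o''$, add the wires
$$b_0\to\alpha_o,\quad\beta_o\to a_0,\qquad b_1\to\alpha_{o'},\quad\beta_{o'}\to a_1,\qquad b_2\to\alpha_{o''},\quad\beta_{o''}\to a_3 .$$
Also wire $b_3$ of each variable to $a_2$ of the next variable, cyclically. Every named cell now has one start type and one goal type. Fill the other cells with correctly placed items of new, distinct types. The wires connect all variable and clause types, so $\kappa=1$.

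By Lemma 4.1, a matching has the minimum length $W$ exactly when every variable uses its true or its false bijection. Every other matching has length more than $W+1/6$. We claim that a tour of length $W$ exists if and only if the formula is satisfiable.

*Cycles of an assignment.* Fix a truth assignment and use the corresponding bijections. For the moment, use $\alpha_o\to\beta_o$ in all clauses. A true variable yields the path
$$a_2,\ b_1,\ \alpha_{o'},\ \beta_{o'},\ a_1,\ b_0,\ \alpha_o,\ \beta_o,\ a_0,\ b_3$$
and the cycle $(a_3\ b_2\ \alpha_{o''}\ \beta_{o''})$. A false variable yields the path
$$a_2,\ b_2,\ \alpha_{o''},\ \beta_{o''},\ a_3,\ b_3$$
and the cycles $(a_0\ b_0\ \alpha_o\ \beta_o)$ and $(a_1\ b_1\ \alpha_{o'}\ \beta_{o'})$. The paths join into one main cycle that contains all true occurrences. Each false occurrence lies on its own cycle of length four.

Suppose the assignment is satisfying. In each clause in turn, take one true occurrence and all false occurrences, and permute their sinks cyclically. Their legs lie on distinct cycles, so this merges those cycles. The length does not change, and the final result is a tour.

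Suppose instead that some clause has only false occurrences. Whatever bijections the clause types use, the cells of these occurrences' four-cycles are mapped among themselves. This set omits every $a_2$, so the matching is not a tour. The claim follows.

*Conclusion.* By Lemma 2.1 and (1), every plan has $N\ge|M|+1$ and $D\ge W$. If the formula is satisfiable, one plan attains both bounds, and hence so does every optimal plan. Otherwise every plan has $N\ge|M|+2$ or $D>W+1/6$. An optimal plan for either objective, or a scheme run with $\varepsilon=1/12$, therefore decides satisfiability. ∎

**Remark 1.** The proof needs only that $r\in M$, that all bijections of a clause tie, and that a variable has exactly the two stated shortest bijections. For $L_1$ travel on three rows, place $a_0,b_0,\dots,a_3,b_3$ around the boundary of a $3\times3$ block, with the sources at the corners. For travel along a ring of $8k$ cells, with $k$ large enough, place them at $i,i+k,\dots,i+7k$ for variable $i=0,1,\dots$, and put the clauses in the unused cells among the first $k$. Theorem 4.1 thus holds in both settings. In particular, the extension to circles suggested at the end of [1] is not possible in polynomial time for partially-labeled items with arbitrary goals, unless $\mathrm P=\mathrm{NP}$.

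## 5 Rearrangement with at Most Three Items per Type in Any Dimension

### 5.1 Algorithm Description

We first suppose that distances are given as integers $\lambda(a,b)\in\{0,\dots,\Lambda\}$. The algorithm builds a polynomial with one monomial for each nested plan and tests its coefficients at random points of a finite field $\mathbb F$ of characteristic two. It has three phases.

The first phase handles one component $K$. Given a value $x_{ab}$ for each possible leg $a\to b$, it evaluates
$$T_K(x)=\sum_{\text{tours }\sigma\text{ of }K}\ \prod_{a\in K}x_{a\sigma(a)} .$$
This is the only place where $q\le3$ is used.

The second phase adds cycle switching. In a nested plan, the leg from $a$ to $b$ passes through the entries $w_1,\dots,w_i$ of the loops inserted directly into it. Put $w_0=a$ and $w_{i+1}=b$. The variable $\xi_{a,j,w}$ records that $w_j=w$ on the leg leaving $a$. We treat the top level of the plan as one more leg, from a symbol $*$ located at $r$ to the cell $r$. The variable $y$ records travel, and $z$ counts loops.

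For a set $\mathcal Z$ of components, define, modulo $z^{\kappa+1}$,
$$E_{ab}=\sum_{i=0}^{\kappa}\ \sum_{w_1,\dots,w_i}\ \prod_{j=1}^{i+1}\xi_{a,j,w_j}\,y^{\lambda(w_{j-1},w_j)}\ \prod_{j=1}^{i}F_{K(w_j)},\qquad F_K=z\,T_K(E)\quad(K\in\mathcal Z). \tag{3}$$
Here $w_1,\dots,w_i$ range over the cells of the components in $\mathcal Z$, and $K(w)$ is the component containing $w$.

The recursion allows components to be repeated or omitted. The third phase cancels these terms by summing over all $2^\kappa$ sets $\mathcal Z$:
$$\Phi(\xi,y)=\sum_{\mathcal Z}\ [z^\kappa]\,E_{*r}. \tag{4}$$

### 5.2 Algorithm Outline and Optimality Properties

> **Algorithm 1: PfaffianPlan**
> 1. Substitute independent uniform elements of $\mathbb F$ for the variables $\xi$.
> 2. Evaluate (3) and (4) at $2n\Lambda+1$ values of $y$, and interpolate.
> 3. Let $D_0$ be the least exponent of $y$ with a nonzero coefficient.
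> 4. For each variable $\xi_{a,j,w}$ in turn, fix it to zero if a fresh random test shows that $[y^{D_0}]\Phi$ remains nonzero.
> 5. Return the plan described by the remaining variables.

We use the following theorem of Cohn and Lempel [9], in the form given in [10, Sec. 1]. Let $H$ be a connected digraph, possibly with self-loops and parallel arcs, in which every vertex has in- and out-degree two. Fix an Euler circuit $C$. Let $A_{uv}=1$ if $u\ne v$ and these vertices occur along $C$ in the cyclic order $u,v,u,v$, and let $A_{uv}=0$ otherwise. Each vertex has two ways to pair its incoming with its outgoing arcs. *Changing the pairing used by $C$ at exactly the vertices of $X$ gives a single circuit if and only if the principal submatrix $A[X]$ is nonsingular over $\mathrm{GF}(2)$.*

In characteristic two, the Pfaffian of a symmetric matrix $B$ with zero diagonal is the sum, over all perfect matchings of the index set, of the products of the matched entries. It is $1$ for the empty matrix and $0$ for odd order. It satisfies $(\operatorname{Pf}B)^2=\det B$ and can be computed by elimination.

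**Lemma 5.1.** *If $q\le3$ and $|\mathbb F|>2n+1$, then $T_K(x)$ can be evaluated with $\mathrm{poly}(n)$ operations in $\mathbb F$.*

*Proof.* A matching of $K$ consists of one bijection $\sigma_t:S_t\to G_t$ for each of its types. We show how to evaluate
$$\sum_{\text{tours }\sigma}\ \prod_t\omega_t(\sigma_t) \tag{5}$$
for arbitrary weights $\omega_t$ with values in $\mathbb F$. The choice $\omega_t(\mu)=\prod_{a\in S_t}x_{a\mu(a)}$ gives $T_K(x)$.

*Step 1: from six bijections to four.* Let $|S_t|=3$, and number both $S_t$ and $G_t$ by $1,2,3$. Fix the bijections of all other types. Their legs form three paths from $G_t$ to $S_t$, and possibly some cycles. If there is a cycle, no choice of $\sigma_t$ gives a tour. Otherwise the paths define a bijection $\rho:G_t\to S_t$, and we get a tour exactly when $\rho\sigma_t$ is a 3-cycle.

Both 3-cycles are even permutations. Among the three bijections $\sigma_t$ of a given parity, therefore, either none or exactly two give a tour. Since $\mathbb F$ has characteristic two, adding one constant to the weights of all three does not change (5).

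Exactly one bijection of each parity sends $3$ to $1$. We choose the two constants so that these two bijections get weight zero. Doing this for each three-item type in turn, we may restrict (5) to tours with $\sigma_t(3)\ne1$ for all such types.

*Step 2: reduction to degree two.* In the type digraph, the arcs entering $t$ are $S_t$ and the arcs leaving it are $G_t$. Split each three-item type into two vertices $t',t''$, joined by a new arc from $t'$ to $t''$. Attach incoming arcs $1,2$ and outgoing arc $1$ to $t'$. Attach incoming arc $3$ and outgoing arcs $2,3$ to $t''$. The four choices of pairings at $t'$ and $t''$ realize exactly the four bijections with $\sigma_t(3)\ne1$.

Suppress the one-item types and factor out their weights. If all types have one item, there is a single tour and we are done. Otherwise we obtain a connected digraph $H$ with all in- and out-degrees two. Its vertex set $U$ is partitioned into *blocks* of size one or two, one block for each remaining type.

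Choose an Euler circuit $C$ of $H$, with matrix $A$ as above. The weight of a type depends only on which vertices of its block $Q$ keep the pairing of $C$. Write it as $\omega_Q(Y)$, where $Y\subseteq Q$ is that set of vertices. By the Cohn–Lempel theorem, (5) equals
$$\sum_{X\subseteq U}\operatorname{Pf}A[X]\ \prod_Q\omega_Q(Q\setminus X). \tag{6}$$
If $|U|$ is odd, add a singleton block with a zero row and column in $A$ and with both weights equal to $1$. This does not change (6), so we may assume $|U|$ is even.

*Step 3: a single Pfaffian.* Suppose first that every $\omega_Q(\emptyset)$ is nonzero. After factoring these values out, we may assume that they all equal $1$. Put $\tau_u=\omega_Q(\{u\})$ for $u\in Q$. For each two-vertex block $Q=\{u,v\}$, put $\zeta_Q=\omega_Q(Q)+\tau_u\tau_v$. Define a symmetric matrix $B$ with zero diagonal by
$$B_{uv}=\begin{cases}\tau_u\tau_v+\zeta_Q&\text{if }\{u,v\}\text{ is a block }Q,\\ \tau_u\tau_v&\text{otherwise.}\end{cases}$$

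Let $Y\subseteq U$ have even size. Expand $\operatorname{Pf}B[Y]$, and group the terms by the set $J$ of two-vertex blocks that contribute a factor $\zeta_Q$. The other vertices of $Y$ may be matched arbitrarily, and a set of even size has an odd number of perfect matchings. Hence
$$\operatorname{Pf}B[Y]=\sum_J\ \prod_{Q\in J}\zeta_Q\prod_{u\in Y\setminus\bigcup J}\tau_u=\prod_Q\omega_Q(Q\cap Y),$$
where $J$ ranges over the sets of two-vertex blocks contained in $Y$.

Only sets $X$ of even size contribute to (6), and their complements have even size. So (6) equals
$$\sum_{X\subseteq U}\operatorname{Pf}A[X]\ \operatorname{Pf}B[U\setminus X]=\operatorname{Pf}(A+B),$$
where the last identity follows by expanding each product in $\operatorname{Pf}(A+B)$.

If some $\omega_Q(\emptyset)$ is zero, add a common value $\eta$ to all the weights $\omega_Q(\emptyset)$. Then (6) is a polynomial in $\eta$ of degree at most $n$. The method above evaluates it for all but at most $n$ values of $\eta$, and interpolation gives its value at $\eta=0$. ∎

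**Lemma 5.2.** *The polynomial $\Phi$ is a sum of distinct monomials, one for each nested plan. Each is $y^D$ times a product of $|M|+\kappa+1\le2n$ distinct variables $\xi$, where $D$ is the travel of the plan under $\lambda$. If $q\le3$ and $|\mathbb F|>2n^2$, then $\Phi$ can be evaluated at any point with $2^\kappa\,\mathrm{poly}(n)$ field operations.*

*Proof.* A loop of $K$ with a given entry is specified by a tour of $K$ and by a sequence of loops on each leg. Its internal travel does not depend on the entry. By induction on the number of loops, $F_K$ enumerates these loops and $E_{ab}$ enumerates the ways of filling a leg from $a$ to $b$. In both, only components of $\mathcal Z$ are used, and repetitions are allowed.

Consider a structure counted by $[z^\kappa]E_{*r}$, and let $\mathcal Z_0$ be the set of components it uses. It is counted in (4) once for each $\mathcal Z\supseteq\mathcal Z_0$, that is, $2^{\kappa-|\mathcal Z_0|}$ times. It therefore cancels unless it uses all $\kappa$ components. Since it has exactly $\kappa$ loops, the surviving structures are the nested plans.

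In a nested plan, each $a\in M\cup\{*\}$ begins exactly one leg. The variables $\xi_{a,j,w}$ list the entries on that leg in order, followed by its end. The monomial thus determines the plan and has one variable for each of its $|M|+\kappa+1$ moves. This number is at most $2n$ because $\kappa\le n/2$.

To evaluate $\Phi$, fix $\xi$, $y$ and $\mathcal Z$, and iterate (3) starting from $F_K=0$. If all $F_K$ are correct modulo $z^i$, one round makes them correct modulo $z^{i+1}$. So $\kappa$ rounds suffice. Each $E_{ab}$ is computed by dynamic programming over the pairs $(j,w_j)$. With the $E_{ab}$ truncated to degree $\kappa$, the polynomial $T_K(E)$ has degree at most $\kappa n$ in $z$. We obtain it by applying Lemma 5.1 at $\kappa n+1$ values of $z$ and interpolating. ∎

**Theorem 5.1.** *Consider the sequential objective with $q\le3$, on a lattice of any dimension and with arbitrary start and goal configurations. For Euclidean travel, there is a scheme with running time $2^\kappa\,\mathrm{poly}(n,1/\varepsilon)$. For $L_1$ travel, an optimal plan can be found with probability at least $2/3$ in time $2^\kappa\,\mathrm{poly}(n)$.*

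*Proof.* First consider integer distances $\lambda$. By Lemmas 2.1 and 5.2, the optimal travel is the least exponent of $y$ in $\Phi$, and $\Phi$ has degree at most $2n\Lambda$ in $y$. A nonzero polynomial of degree at most $2n$ vanishes at a uniformly random point with probability at most $2n/|\mathbb F|$ [17]. The correctness of Algorithm 1 depends on $O(n^3)$ such tests. In a field of sufficiently large size polynomial in $n$ and $\Lambda$, all of them succeed with probability at least $2/3$.

In that event $D_0$ is optimal. After step 4, some monomial of $[y^{D_0}]\Phi$ survives. Any variable outside that monomial would have been fixed to zero when it was tested. The remaining variables therefore describe one optimal plan. The running time is $2^\kappa\,\mathrm{poly}(n,\Lambda)$.

For $L_1$ travel, the distances are integers below $n$. For Euclidean travel, let $R=\lceil2n/\varepsilon\rceil$ and $\lambda(a,b)=\lceil R\,d(a,b)\rceil$, so that $\Lambda\le Rn$. A nested plan has at most $2n$ moves, so its travel under $\lambda/R$ lies between $D$ and $D+\varepsilon$. A plan that is optimal under $\lambda$ thus has $D\le D^*+\varepsilon$. ∎

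**Corollary 5.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\bar w,\bar q,\bar\kappa\in\{1,2,\dots\}\cup\{\infty\}$. Consider two-dimensional instances with Euclidean travel, arbitrary goal configurations, at most $\bar w$ rows, $q\le\bar q$ and $\kappa\le\bar\kappa$. The sequential objective has an efficient scheme on this class if and only if either $\bar w=1$, or $\bar q\le3$ and $\bar\kappa<\infty$.*

*Proof.* For one row, [1, Sec. 4] computes an optimal plan in polynomial time. The other positive case is Theorem 5.1. Every remaining class contains the instances of Theorem 3.1 or those of Theorem 4.1. ∎

The guarantees of [1] for random two-dimensional instances are asymptotic ratios. With at most three items per type, the accuracy can instead be prescribed at every size.

**Corollary 5.2.** *Fix any goal configuration with at most three items per type, and let the start configuration be a uniformly random permutation of the items. The scheme of Theorem 5.1 runs in expected time $\mathrm{poly}(n,1/\varepsilon)$.*

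*Proof.* Write $s=g\circ\pi$ with $\pi$ uniform. The sets $K^+$ from the proof of Lemma 2.1 are disjoint and invariant under $\pi$. Hence $\kappa\le\mathrm{cyc}(\pi)$, the number of cycles of $\pi$ including fixed points. The identity $\sum_\pi x^{\mathrm{cyc}(\pi)}=x(x+1)\cdots(x+n-1)$ at $x=2$ gives $\mathbb E[2^\kappa]\le n+1$. ∎

## 6 Conclusions and Discussions

With Euclidean travel, the polynomial-time optimal algorithms for one row do not extend to two rows unless $\mathrm P=\mathrm{NP}$. Beyond one row, the difficulty of the sequential objective depends on the components and the multiplicity. With up to three items per type, a factor $2^\kappa$ in the running time suffices, and its base is optimal under the Set Cover Conjecture. With four items per type, one component is already hard. Several questions remain.

**Coarser approximation.** Our lower bounds exclude running times polynomial in $1/\varepsilon$. They do not exclude a polynomial-time algorithm for each fixed relative error, and they are consistent with the asymptotic guarantees of [1].

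**Other metrics.** Theorem 3.1 relies on the small, positive cost of a Euclidean detour. For $L_1$ travel, Remark 1 gives hardness on three rows, and we leave two rows open.

**Few types.** Both reductions use many types. We do not know the complexity when the number of rows and the number of types are both fixed.

**Practical algorithms.** Algorithm 1 is randomized, its polynomial factor is large, and we have not implemented it. A combinatorial algorithm for three-item types would be more useful in practice.
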